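# Exact emergent state designs in the bulk of kicked Ising lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho and Choi showed that measuring the self-dual kicked Ising chain after a finite time leaves exactly Haar-random states on the spins next to an open end. They conjectured that exactness is lost on a ring. We prove their conjecture, and show that no boundary is needed in dimensions $d\ge2$. Consider the same quench and measurement on a cubic torus, with the self-dual coupling on every bond. In the thermodynamic limit, the projected ensemble of a fixed box with shortest side $\ell$ is exactly Haar-random if and only if the longitudinal field is not a multiple of $\pi/4$ and $t\ge\max(2,\ell/2)$. If the field is not a multiple of $\pi/16$, an arbitrarily weak fixed coupling between self-dual chains also gives exact designs, on regions at most $2t$ sites long in the chain direction. In these parameter ranges, a finite cross-section of $W$ spins never gives an exact design. For such regions with a fixed number of spins, the second-moment error is then at least of order $4^{-tW}$ once $tW$ is large.

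---

*Introduction.* A thermalizing system forgets its microscopic details in more ways than a reduced density matrix can record. If the surroundings of a region $A$ are measured, each outcome leaves a pure state on $A$. The distribution of these states, the *projected ensemble*, is expected to approach the uniform (Haar) distribution in chaotic systems without conservation laws [1,2]. This is known as deep thermalization.

Ho and Choi [3] found a model in which it happens exactly and in finite time. In the self-dual kicked Ising chain with an infinite bath, the first $N_A$ spins are Haar-distributed after $t=N_A$ periods. The result was extended to other dual-unitary chains [4,5] and, under mixing assumptions, approximately to finite baths [6]. These results place $A$ at an end of the system. Constructions of designs from measured graph states likewise place their output on a boundary [7,8]. Other exact examples contain a large random matrix from the outset [9,10].

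The position of $A$ matters. From numerics, Ho and Choi conjectured that on a ring the ensemble is only approximately Haar at every finite time, although it improves with time. Shrotriya and Ho [11] obtained an exponential late-time approach for bulk regions by a replica trick. Exact finite-time deep thermalization might therefore appear to be a boundary effect.

In this Letter we determine, for kicked Ising lattices, when the boundary can be removed. We prove the ring conjecture, with a quantitative lower bound that applies to any finite cross-section. We then show that in two or more dimensions exact designs emerge in the bulk at finite time. The required time depends on the thickness of $A$ and not on its volume. We know of no earlier proof of exact finite-time deep thermalization in the bulk of a clean, local lattice model.

*Projected ensembles and state designs.* Divide $N$ qubits in a state $|\Psi\rangle$ into $A$ and $B$, and write $d_A=2^{N_A}$. Measuring $B$ in the computational basis gives a string $z_B$ with probability $p(z_B)$, and a normalized state $|\psi(z_B)\rangle$ on $A$. We compare this ensemble with the Haar ensemble through

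$$
\rho^{(k)}=\sum_{z_B}p(z_B)\big(|\psi(z_B)\rangle\langle\psi(z_B)|\big)^{\otimes k},\qquad
\Delta^{(k)}=\tfrac12\big\|\rho^{(k)}-\rho^{(k)}_{\rm Haar}\big\|_1 .
$$

As in Ref. [3], an *exact state design* has $\Delta^{(k)}=0$ for every $k$. Equivalently, it is the Haar ensemble.

*Model and results.* Place qubits on the $d$-dimensional torus $\mathbb Z_L\times\Sigma$, with all sides at least $3$. The cross-section $\Sigma$ is a $(d-1)$-dimensional torus with $W$ sites, or a single point if $d=1$. We call its $L$ copies *slices*. The state is $|\Psi(t)\rangle=U_F^t|+\rangle^{\otimes N}$, where

$$
U_F=e^{-i\frac\pi4\sum_iY_i}\,e^{-iH_{\rm Ising}},\qquad
H_{\rm Ising}=\frac\pi4\sum_{\parallel}Z_iZ_{i'}+K\sum_{\perp}Z_iZ_{i'}+g\sum_iZ_i . \tag{1}
$$

The sums $\parallel$ and $\perp$ run over nearest-neighbor bonds between slices and within slices. For $d=1$ this is the periodic model of Ref. [3].

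For $d\ge2$ we call the parameters *admissible* in either of two cases:

- **(I)** $K=\pi/4$, $g\notin\mathbb Z\pi/4$ and $t\ge2$;
- **(II)** $K\notin\mathbb Z\pi/4$, $g\notin\mathbb Z\pi/16$ and $t\ge1$.

For $d=1$, admissible means $g\notin\mathbb Z\pi/4$ and $t\ge1$.

**Theorem 1.** *Fix $d\ge2$, admissible parameters and $k$. Along any sequence of tori with $W\to\infty$ and $L/\log W\to\infty$, we have $\Delta^{(k)}\to0$, uniformly over all regions $A$ contained in $2t$ consecutive slices.*

The theorem covers square and cubic tori, and $A$ may contain as many as $2tW$ qubits. A growing cross-section is necessary:

**Theorem 2.** *Fix $d\ge1$, admissible parameters, $\Sigma$ and a nonempty finite region $A$. The projected ensemble has a limit as $L\to\infty$, with the following properties.*

*(a) It is not an exact state design.*

*(b) Let $D=2^{tW}\to\infty$ with $N_A$ fixed and $A$ contained in $2t$ consecutive slices. Then the limiting ensembles satisfy $\Delta^{(k)}\to0$ for every $k$, but*

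$$
\Delta^{(2)}\ge\frac{1-o(1)}{(d_A+3)\,D^{2}} . \tag{2}
$$

For $W=1$, Theorem 2 proves both halves of the conjecture of Ho and Choi. Part (b) is a rigorous counterpart of the late-time analysis of Ref. [11]. The proof is in the Supplemental Material.

For the isotropic model, Theorem 1 is sharp.

**Corollary.** *Let $d\ge2$ and $K=\pi/4$, and let $A$ be a fixed box with shortest side $\ell$ in the torus $\mathbb Z_L^d$. The projected ensemble converges to an exact state design as $L\to\infty$ if and only if $g\notin\mathbb Z\pi/4$ and $t\ge\max(2,\ell/2)$.*

Sufficiency follows by taking the first axis along the shortest side. For necessity there are three cases.

- If $t<\ell/2$, then for a central site $i$ the traceless operator $U_F^tX_iU_F^{-t}$ is supported in $A$ and has expectation value $1$. Hence even the first moment fails.
- If $g\in\mathbb Z\pi/4$, the circuit is Clifford, and all projected states belong to the finite set of stabilizer states.
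- If $t=1$, the amplitude of a string $z$ is a constant times $\sum_s(-1)^{z\cdot s+\sum_{\langle ii'\rangle}s_is_{i'}}e^{-ig'\sum_i(-1)^{s_i}}$, where $g'=g+(d-1)\pi/2$. All degrees are even, so flipping every $s_i$ shows that complex conjugation multiplies this sum by $(-1)^{|z|}$ and a fixed sign. Every projected state is therefore real, up to a phase, in one fixed basis.

The proof of Theorem 1 starts from the space-time duality of Refs. [3,12]. With periodic boundary conditions, each amplitude is the trace of a unitary dual circuit of dimension $D=2^{tW}$. Traces of a Haar unitary become Gaussian, and so produce Haar states, as $D\to\infty$. On a ring this limit requires $t\to\infty$. In higher dimensions the thermodynamic limit supplies it.

The difficulty is that the dual circuit now has $tW$ qubits and depth only $L$. The usual spectral-gap estimate controls its $m$-th moment only for $L\gtrsim mW$. Normalizing the projected states involves all $m$, so that estimate fails even on a square torus. Theorem 3 below shows that logarithmic depth suffices for each $m$.

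We first set up the duality. Up to phases, $e^{-i\pi Y/4}$ is $Z$ followed by a Hadamard gate, and $e^{-i\pi Z_1Z_2/4}=\mathrm{CZ}\,e^{-i\pi(Z_1+Z_2)/4}$. Each site has two $\parallel$ bonds, so the extra one-qubit factors cancel.

The dual system has a qubit at each $v=(\tau,y)$ with $1\le\tau\le t$ and $y\in\Sigma$. Qubits with the same $\tau$ form a *row*, and those with the same $y$ form a *rod*. Write $v^\pm=(\tau\pm1,y)$, and $v\sim w$ for neighbors in a row. Factors on nonexistent qubits are omitted. Let $\mathsf H$ be the Hadamard gate on all dual qubits, and define

$$
\Lambda=e^{-ig\sum_vZ_v-iK\sum_{v\sim w}Z_vZ_w}\prod_v\mathrm{CZ}_{v,v^+},\qquad
U=\mathsf H\Lambda,\qquad
U(z)=U\prod_yZ_{(t,y)}^{z_y},
$$

where $z\in\{0,1\}^\Sigma$. Insert the computational basis before each of the $t$ periods. Each Hadamard gate and each CZ gate contributes a sign $(-1)^{ss'}$. Summing slice by slice gives, up to a constant phase,

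$$
\langle z_1,\dots,z_L|\Psi(t)\rangle=2^{-N/2}\,\mathrm{tr}\,[U(z_L)\cdots U(z_1)]. \tag{3}
$$

Let $A$ lie in the first $2t$ slices, and fix the outcomes $\zeta$ on the rest of these slices. For a bit string $a$ on $A$, set $M_a=U(z_{2t})\cdots U(z_1)$. Lemma 1 of the Supplemental Material gives $\mathrm{tr}\,M_a^\dagger M_{a'}=D\delta_{aa'}$. Let $V$ be the product of the remaining $L-2t$ factors, and put

$$
|\phi\rangle=d_A^{-1/2}\sum_a\mathrm{tr}(M_aV)|a\rangle,\qquad x=\langle\phi|\phi\rangle,\qquad\hat\phi=|\phi\rangle\langle\phi|/x . \tag{4}
$$

Then $p(z_B)=2^{-N_B}x$. Thus $\rho^{(k)}$ is the average over $\zeta$ of $\mathbb E[x\hat\phi^{\otimes k}]$, where $\mathbb E$ averages uniformly over the bits in $V$. It suffices to prove convergence of this last expression along any sequence of tori, regions and $\zeta$.

Write $R(V)=V^{\otimes m}\otimes\bar V^{\otimes m}$, and let $\Pi$ be its Haar average. This is the projector onto the span of the normalized permutation vectors $|\pi\rangle$, $\pi\in S_m$. By Theorem 3, $\|\mathbb ER(V)-\Pi\|_1\to0$ for every $m$.

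Compare $V$ with a matrix $G$ of independent complex Gaussians of variance $1/D$. Wick's theorem gives $\mathbb ER(G)=\sum_\pi|\pi\rangle\langle\pi|$. Distinct permutation vectors have overlap at most $1/D$, so $\|\mathbb ER(G)-\Pi\|_1\le(m!)^2/D$ for $D>m!$.

These bounds pass to $\sigma_m=\mathbb E(|\phi\rangle\langle\phi|)^{\otimes m}$ with no dimensional factor. With $M_{\mathbf a}=M_{a_1}\otimes\cdots\otimes M_{a_m}$, define the isometries

$$
J_1=d_A^{-m/2}\sum_{\mathbf a}|\mathbf a\rangle\otimes M_{\mathbf a}\otimes1,\qquad
J_2=d_A^{-m/2}\sum_{\mathbf a}|\mathbf a\rangle\otimes1\otimes M_{\mathbf a}^{T}.
$$

For every $O$ we have $\mathrm{tr}(O\sigma_m)=\mathrm{tr}[J_2^\dagger(O\otimes1)J_1\,\mathbb ER(V)]$. If $\sigma_m^G$ denotes the same moment with $G$ in place of $V$, it follows that

$$
\|\sigma_m-\sigma_m^G\|_1\le\|\mathbb ER(V)-\mathbb ER(G)\|_1\to0 . \tag{5}
$$

Because the $M_a$ are orthogonal, replacing $V$ by $G$ makes $\phi$ an isotropic complex Gaussian vector. Its direction is Haar-distributed and independent of $x$.

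It remains to normalize. We use polynomial approximation, as Ref. [6] does in one dimension. By passing to subsequences, assume that $d_A$ is constant or diverges. The Gaussian moments of $x$ then tend to those of a law $\nu$, which is a gamma law of mean $1$ or the point mass at $1$. By Eq. (5), the actual moments of $x$ have the same limits.

For a real polynomial $P$ divisible by $x^k$, the operator $\mathbb E[P(x)\hat\phi^{\otimes k}]$ is a linear combination of partial traces of the $\sigma_m$. Its trace distance from $(\int P\,d\nu)\rho^{(k)}_{\rm Haar}$ therefore tends to zero. The Cauchy–Schwarz inequality gives

$$
\limsup\big\|\mathbb E[x\hat\phi^{\otimes k}]-\rho^{(k)}_{\rm Haar}\big\|_1\le2\|x-P\|_{L^2(\nu)} .
$$

For the point mass, take $P=x^k$. For the gamma law, completeness of the Laguerre polynomials lets us approximate $x^{1-k}$ in $L^2(x^{2k}\nu)$. In both cases the right side can be made arbitrarily small. ∎

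*Statistics of the dual circuits.* The $k$-th moment operator of $n$ dual steps is $\mathbb T^n$, where $\mathbb T=2^{-W}\sum_zU(z)^{\otimes k}\otimes\bar U(z)^{\otimes k}$. The estimate used above is the following.

**Theorem 3.** *Fix $d\ge1$, admissible parameters and $k$. There are $C,c>0$, independent of $\Sigma$, such that*

$$
\|\mathbb T^n-\Pi\|_1\le CWe^{-cn}\qquad\text{for all }n\ge C\log(2W).
$$

The norm is the unnormalized trace norm on a space of dimension $D^{2k}$. Logarithmic-depth convergence is known for circuits built from random blocks [13] and, with optimal dependence on $k$, for Haar brickwork circuits [14]. Here the gates are fixed, and the only randomness is one bit per rod and step, applied to a single row. Our proof bounds every singular value of a fixed power of $\mathbb T$ by a Boltzmann weight of the Hamiltonian of Brandão, Harrow and Horodecki [15]. It then estimates the partition function.

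Theorem 3 has two further consequences. First, for $d=1$ it extends the unitary-design theorem of Ref. [3] to odd multiples of $\pi/8$, as the numerics there suggested. Second, by Eq. (3), the $k$-th moment of $2^N|\langle z|\Psi(t)\rangle|^2$ over uniform $z$ is $\mathrm{tr}\,\mathbb T^L$. Under the hypotheses of Theorem 1 this tends to $k!$, so the output probabilities obey the Porter–Thomas law at fixed time. In the chain, that law is approached as time grows [16].

*Discussion.* In these models, the loss of exactness on a ring comes from the finite dimension of the dual space. For fields as in case (II), coupling infinitely many rings restores exactness however weak the coupling is, because its strength enters only through the constants of Theorem 3.

The results have limitations. They use the solvable initial state and measurement basis of Ref. [3]. The order $k$ is fixed before the thermodynamic limit, and we give no explicit rate for $\Delta^{(k)}$ in Theorem 1. At small $D$, Theorem 2 shows that some moment fails without identifying which. Two natural open questions are whether Theorem 1 holds in the middle of a square with open boundaries, and whether some other clean chain has exact bulk designs at finite time.

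---

# Supplemental Material

Section I proves Theorem 3, and Section II proves Theorem 2. Section III proves the two lemmas on the dual circuit, which do not depend on the theorems.

## I. Proof of Theorem 3 (Convergence in logarithmic depth)

Let $R(V)=V^{\otimes k}\otimes\bar V^{\otimes k}$. Since $\mathbb T\Pi=\Pi\mathbb T=\Pi$,

$$
\|\mathbb T^n-\Pi\|_1=\|\mathbb T^n\|_1-\mathrm{tr}\,\Pi . \tag{S1}
$$

Adapting Ref. [3], define reflections and orthogonal projectors

$$
V_{p,y}=U^{-p}Z_{(t,y)}U^p,\qquad P_{p,y}=\tfrac12\big(1+R(V_{p,y})\big).
$$

The operator $V_{p,y}$ acts on rods within graph distance $|p|$ of $y$. It commutes with $V_{p',y'}$ whenever $\mathrm{dist}(y,y')>|p-p'|$.

Let $r\ge1$ be the constant of Lemma 2. From $\mathbb T=R(U)\prod_yP_{0,y}$ we obtain

$$
\mathbb T^{2r+1}=R(U)^{r+1}\,\mathbb S\,R(U)^r,\qquad
\mathbb S=\prod_{|p|\le r}\prod_yP_{p,y},
$$

where $p$ increases from right to left.

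In finite dimension, a product of orthogonal projectors is the identity on their common fixed space and has norm less than $1$ on its orthogonal complement. For $d=1$, Lemma 2 identifies this fixed space with the range of $\Pi$, which proves the theorem. Assume now that $d\ge2$.

### A. Comparison with a Hamiltonian

Number the rods $1,\dots,W$ along a nearest-neighbor path that visits every site of $\Sigma$ once. For an interval $J$, let $\Pi_J$ be the Haar projector of the unitary group on its rods. Set

$$
h_y=1-\Pi_{[y,y+1]},\qquad\mathcal H=\sum_{y<W}h_y .
$$

Let $\mathbb S_y$ be the ordered subproduct of $\mathbb S$ over the cone

$$
I_y=\{(p,y'):|p|\le r,\ \mathrm{dist}(y',y)\le2r-p\}.
$$

It acts within distance $4r$ of $y$. The cone includes all generators in Lemma 2, so $h_y$ annihilates the common fixed space of the factors of $\mathbb S_y$. Hence

$$
\mathbb S_y^\dagger\mathbb S_y\le e^{-\gamma h_y}
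$$

for some $\gamma>0$. Only finitely many local geometries occur, so $\gamma$ can be chosen independently of $y$ and $\Sigma$.

A factor inside the cone at time $p$ commutes with every factor outside it at a time $p'\le p$, because their distance exceeds $p-p'$. We may therefore move the entire cone to the right. If $\mathcal F\subset\{1,\dots,W-1\}$ consists of rods at mutual distances greater than $8r$, this gives $\mathbb S=\mathbb S'\prod_{y\in\mathcal F}\mathbb S_y$ with $\|\mathbb S'\|\le1$. The $\mathbb S_y$ act on disjoint tensor factors, so

$$
\mathbb S^\dagger\mathbb S\le\exp\Big(-\gamma\sum_{y\in\mathcal F}h_y\Big). \tag{S2}
$$

A greedy coloring partitions $\{1,\dots,W-1\}$ into $\chi=(16r+1)^{d-1}$ such sets, some possibly empty. For $0<\eta<1$, the invertible operator $A_\eta=(1-\eta)\mathbb S^\dagger\mathbb S+\eta e^{-\gamma W}$ also satisfies the bound (S2). The logarithm is operator monotone. Taking logarithms and averaging over the colors gives

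$$
\log A_\eta\le-\gamma\mathcal H/\chi .
$$

Apply the min-max principle and let $\eta\to0$. The $j$-th largest singular value of $\mathbb T^{2r+1}$ is then at most $e^{-\gamma\lambda_j/(2\chi)}$, where $\lambda_j$ is the $j$-th smallest eigenvalue of $\mathcal H$. Hölder's inequality for Schatten norms, together with $\|\mathbb T\|\le1$, yields for $n\ge2r+1$

$$
\|\mathbb T^n\|_1\le\mathrm{tr}\,e^{-\beta\mathcal H},\qquad
\beta=\frac{\gamma}{2\chi}\Big\lfloor\frac n{2r+1}\Big\rfloor . \tag{S3}
$$

### B. The partition function

Each rod has dimension $q=2^t$. We use the spectral-gap theorem of Ref. [15]: for each $q$ and $k$ there is $\mu>0$ such that every interval $J$ of at least two sites satisfies

$$
\sum_{y,\,y+1\in J}h_y\ge\mu(1-\Pi_J). \tag{S4}
$$

We group the rods into blocks, as in Ref. [13], and count permutation domain walls, as in Ref. [17]. Define

$$
b=\Big\lfloor\frac{\beta\mu}{32k\ln q}\Big\rfloor,\qquad
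\epsilon=e^{-\beta\mu/2},\qquad
\Omega=q^{4kb}\le\epsilon^{-1/4},\qquad
u=k!\,q^{-2b}.
$$

Both $u$ and $\epsilon$ decay exponentially in $n$. For $n\ge C\log(2W)$ with $C$ large, we may assume $W(u+\sqrt\epsilon)\le1/2$. In particular $b\ge1$ and $\Omega\ge k!$.

If $W<2b$, Eq. (S4) gives $\mathrm{tr}\,e^{-\beta\mathcal H}\le\mathrm{tr}\,\Pi+\Omega\epsilon^2$, which suffices.

Otherwise, cut the path into consecutive blocks with lengths in $[b,2b)$. Let $\Pi_j$ be the Haar projector on the union of blocks $j$ and $j+1$. Each bond lies in at most two such unions, so $\mathcal H\ge\frac\mu2\sum_j(1-\Pi_j)$. The Golden–Thompson inequality gives

$$
\mathrm{tr}\,e^{-\beta\mathcal H}\le\mathrm{tr}\Big[\prod_{j\ \rm even}(\Pi_j+\epsilon)\prod_{j\ \rm odd}(\Pi_j+\epsilon)\Big].
$$

Expand the products. A term with $s$ factors of $\epsilon$ factorizes over $s+1$ segments of blocks. A segment consisting of one block contributes its replicated dimension, which is at most $\Omega$.

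For longer segments, note that distinct normalized permutation vectors on one block have overlap at most $q^{-b}$. Their Gram matrix on two blocks is therefore at least $1-u$, and

$$
\Pi_j\le(1-u)^{-1}\sum_{\pi_j}|\pi_j\rangle\langle\pi_j|\otimes|\pi_j\rangle\langle\pi_j| .
$$

We may insert this bound in both layers, since $\mathrm{tr}(AB)$ is monotone in positive $A$ and $B$. Each end block of the segment then contributes $1$, and an interior block $j$ contributes $|\langle\pi_{j-1}|\pi_j\rangle|^2$. Summing over permutations, a segment of $n'\ge2$ blocks contributes at most $k!\,\theta^{n'}$, where $\theta=(1+u)/(1-u)$. Thus

$$
\mathrm{tr}\,e^{-\beta\mathcal H}\le\theta^W\Big[k!+\Omega\big((1+\epsilon\Omega)^W-1\big)\Big]
=k!+O\big(W(u+\sqrt\epsilon)\big).
$$

Here $\mathrm{tr}\,\Pi=k!$, because $D\ge q^{2b}>k!$. Equations (S1) and (S3) complete the proof. ∎

## II. Proof of Theorem 2 (Finite cross-sections)

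Fix $\Sigma$ and let $L\to\infty$. By Theorem 3 and the Stone–Weierstrass theorem, $V$ converges in law to a Haar unitary, modulo phases. The representation (4) applies to any finite $A$, with $M_a$ the product over a fixed interval of slices containing $A$. For continuous $f$, the function $\phi\mapsto xf(\hat\phi)$ is continuous, also at $\phi=0$. The limiting ensemble therefore exists, and is given by Eq. (4) with Haar-distributed $V$. For the ring, this representation appears in Refs. [3,11].

### A. The limit is never exact

Measuring all but one qubit of a Haar-random state gives the Haar ensemble on the remaining qubit. This operation is continuous under weak convergence of ensembles. It therefore suffices to treat $N_A=1$.

Use the single slice containing $A$, so that $M_1=M_0Z_v$ for one dual qubit $v$. Absorb $M_0$ into $V$. In the basis $|\pm\rangle$, the components $\phi_\pm=\frac12\mathrm{tr}[(1\pm Z_v)V]$ are the traces of the two diagonal blocks of $V$, each of size $D/2$.

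Suppose the ensemble is Haar. Then $|\phi_+|^2/x$ is uniform on $[0,1]$ under the Born weight $x$. For real $\omega$, the beta integral gives

$$
\mathbb E\big[|\phi_+|^{1+2i\omega}|\phi_-|^{1-2i\omega}\big]
=\tfrac12\big|\Gamma(\tfrac32+i\omega)\big|^2=\frac{\pi(\frac14+\omega^2)}{2\cosh\pi\omega}. \tag{S5}
$$

The two diagonal blocks have the same singular values, because $V_{11}^\dagger V_{11}=1-V_{21}^\dagger V_{21}$ and $V_{22}V_{22}^\dagger=1-V_{21}V_{21}^\dagger$. Multiply $V$ on both sides by independent Haar block-diagonal unitaries, which preserves its law. Conditional on the original $V$, the two block traces are now independent and identically distributed. By Jensen's inequality, the left side of Eq. (S5) is at least $\big|\mathbb E|\phi_+|^{1+2i\omega}\big|^2$.

Consider the nonzero finite measure on $\mathbb R$ given by the law of $\log|\phi_+|^2$ weighted by $|\phi_+|$. We have shown that its Fourier transform decays exponentially, so it has a real-analytic density. But $|\phi_+|\le D/2$, so this density vanishes on a half-line, and hence everywhere. This contradiction proves (a).

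### B. The size of the error

The proof of Theorem 1, applied with Haar-distributed $V$, shows that $\Delta^{(k)}\to0$ as $D\to\infty$.

For the lower bound, fix $d_A$ and take any sequence of the families $\{M_a\}$ with $D\to\infty$. Since the sequence is arbitrary, the estimates below are uniform in $\zeta$. Put $\psi_a=\mathrm{tr}(M_aV)$. Let $\psi'$ be $\psi$ after a Hadamard gate on one qubit of $A$, and define

$$
f(\psi)=\sum_a|\psi_a|^4-\sum_a|\psi_a'|^4=\langle\psi^{\otimes2}|O|\psi^{\otimes2}\rangle .
$$

The operator $O$ is a difference of two projectors. It satisfies $\|O\|\le1$ and $\mathrm{tr}(O\rho^{(2)}_{\rm Haar})=0$. Hence $2\Delta^{(2)}$ is at least the average over $\zeta$ of $d_A^{-1}\mathbb E[f/\|\psi\|^2]$.

The second-order Weingarten formula reads

$$
\mathbb E|\mathrm{tr}(MV)|^4=\frac2{D^2-1}\Big[(\mathrm{tr}\,M^\dagger M)^2-\frac1D\mathrm{tr}\big((M^\dagger M)^2\big)\Big].
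$$

For $\psi_a$, the matrix $M$ is unitary and the value is $2$. Flipping one bit of $a$ inserts one $Z$ into $M_a$. For $\psi'_a$, the matrix $M^\dagger M$ is therefore twice a projector of rank $D/2$, and the value is $2(D^2-2)/(D^2-1)$. It follows that $\mathbb Ef=2d_A/(D^2-1)$. To obtain Eq. (2), it is enough to prove

$$
\mathbb E\big[f(\psi)\,(\|\psi\|^{-2}-\kappa)\big]=o(D^{-2}),\qquad\kappa=\frac1{d_A+3}. \tag{S6}
$$

*Polynomial test functions.* We use the following cumulant bound [18]. For $n$ words of fixed length in $V$, $V^{-1}$ and deterministic unitaries, the joint cumulant of their traces is $O(D^{2-n})$, uniformly in the deterministic unitaries.

A word of nonzero total degree in $V$ has mean trace zero, by phase invariance. Its trace therefore has bounded moments. The vector $\psi$ has exactly the covariance of a standard complex Gaussian, whose expectation we denote by $\mathbb E_G$, and converges to it in all moments. Its odd cumulants vanish, its fourth cumulants $c_{ijlm}$ are $O(D^{-2})$, and its higher cumulants are $O(D^{-4})$. In real coordinates, the moment-cumulant formula gives, for a fixed polynomial $P$,

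$$
\mathbb EP=\mathbb E_GP+\frac1{4!}\sum c_{ijlm}\,\mathbb E_G[\partial_i\partial_j\partial_l\partial_mP]+O(D^{-4}). \tag{S7}
$$

If $P$ is Gaussian-orthogonal to all polynomials of degree at most four, integration by parts removes both explicit terms. Then $\mathbb EP=O(D^{-4})$.

*Continuity in the test function.* We use Stein's method on the unitary group (cf. Ref. [19]). Let $T_\alpha$ be an orthonormal basis of Hermitian matrices, and let $\partial_\alpha$ differentiate along $V\mapsto e^{isT_\alpha}V$. Put

$$
\mathcal L=D^{-1}\sum_\alpha\partial_\alpha^2,\qquad (F,F')=D^{-1}\sum_\alpha\partial_\alpha F\,\partial_\alpha F',
$$

so that $\mathbb E[F'\mathcal LF]=-\mathbb E(F,F')$. With $\xi_{ab}=\mathrm{tr}(M_aVM_bV)$, direct differentiation gives

$$
\mathcal L\psi_a=-\psi_a,\quad(\psi_a,\bar\psi_b)=\delta_{ab},\quad(\psi_a,\psi_b)=-\frac{\xi_{ab}}D,\quad
\mathcal L\xi_{ab}=-2\xi_{ab}-\frac2D\psi_a\psi_b .
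$$

Write $\partial_a=\partial/\partial\psi_a$ and $\bar\partial_a=\partial/\partial\bar\psi_a$. For functions $F,F'$ of $\psi$, we obtain

$$
\mathbb E[\psi_aF-\bar\partial_aF]=-\frac1D\sum_b\mathbb E[\xi_{ab}\partial_bF],\qquad
\mathbb E[\xi_{ab}F']=-\frac1D\mathbb E[\psi_a\psi_bF']+\frac12\mathbb E(\xi_{ab},F').
$$

Both $(\xi_{ab},\psi_c)$ and $(\xi_{ab},\bar\psi_c)$ equal $\pm D^{-1}$ times a sum of two traces of words, of degree three and one respectively. Their $L^2$ norms are thus $O(D^{-1})$.

For a vector field $F=(F_a)$, let $\delta F=\sum_a(\psi_aF_a-\bar\partial_aF_a)$. Suppose $F$ is $C^2$ with polynomially bounded derivatives. Combining the two identities with the Cauchy–Schwarz inequality and the convergence of $\psi$ gives

$$
\limsup_{D\to\infty}D^2\,|\mathbb E\,\delta F|\le C\|F\|_*,\qquad
\|F\|_*^2=\mathbb E_G\big[|\nabla F|^2+|\nabla^2F|^2\big], \tag{S8}
$$

where $C$ depends only on $d_A$.

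*Proof of Eq. (S6).* The polynomial $f$ is harmonic, since its two sums have the same Laplacian, and $\sum_a\psi_a\partial_af=2f$. Set

$$
F_a=\varphi(\|\psi\|^2)\,\partial_af,\qquad
\varphi(s)=\frac12\int_0^\infty e^{-s'}\Big(\frac1{s+s'}-\kappa\Big)ds' .
$$

Then $\delta F=2f(\varphi-\varphi')=f(\|\psi\|^{-2}-\kappa)$. Near $s=0$ we have $\varphi=O(|\log s|)$, $\varphi'=O(s^{-1})$ and $\varphi''=O(s^{-2})$. Since $\partial_af$ is a homogeneous cubic, $F$ is $C^2$ with polynomially bounded derivatives.

On each sphere, $f$ is a spherical harmonic of degree four. Hence $\delta F$ is Gaussian-orthogonal to polynomials of degree at most three. It is also orthogonal to homogeneous quartics, because the radial integral is $\Gamma(d_A+3)-\kappa\Gamma(d_A+4)=0$.

Let $F^{[n]}$ be the Hermite expansion of $F$ truncated at degree $n$. Derivatives lower the Hermite degree by one, so $\|F-F^{[n]}\|_*\to0$. The operator $\delta$ raises it by one, so $\delta F^{[n]}$ is a truncation of $\delta F$. This polynomial has no component of degree at most four, and Eq. (S7) gives $\mathbb E\,\delta F^{[n]}=O(D^{-4})$. Apply Eq. (S8) to $F-F^{[n]}$ and let $n\to\infty$. This proves Eq. (S6), and with it part (b). ∎

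## III. Proofs of lemmas

### A. Lemma 1 (Orthogonality of short circuits)

For $d=1$, this property underlies the maximal entanglement growth found in Ref. [12].

**Lemma 1.** *For any $K$, $g$ and $n\le2t$, the unitaries $U(z_n)\cdots U(z_1)$ belonging to distinct strings $(z_1,\dots,z_n)$ are orthogonal in the trace inner product.*

*Proof.* Equal factors at either end cancel in the trace. We may thus assume that $\alpha=z_1\oplus z_1'$ and $\beta=z_n\oplus z_n'$ are nonzero. For $n=1$ the inner product is the trace of a nontrivial Pauli string, so let $n\ge2$.

Write $Z_\tau^\beta$ and $X_\tau^\alpha$ for Pauli strings on row $\tau$ with the indicated supports. Define

$$
\begin{aligned}
B_0&=U(z_n')^\dagger U(z_n)=Z_t^\beta,& B_j&=U(z_{n-j}')^\dagger B_{j-1}U(z_{n-j}),\\
F_0&=U(z_1)U(z_1')^\dagger=X_t^\alpha,& F_j&=U(z_{j+1})F_{j-1}U(z_{j+1}')^\dagger .
\end{aligned}
$$

Suppose an operator acts on rows $\ge\tau$, where $\tau\ge2$, and flips exactly the bits $\alpha$ of row $\tau$. Conjugation by $\Lambda^{\pm1}$ turns it into $Z_{\tau-1}^\alpha$ tensored with an operator on rows $\ge\tau$. Also, $\mathsf H$ exchanges $X$ and $Z$. By induction, for $0\le j\le t-1$,

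$$
B_j=Z_{t-j}^\beta\otimes O_j,\qquad F_j=X_{t-j}^\alpha\otimes O_j',
$$

where $O_j$ and $O_j'$ act on rows $>t-j$.

The inner product equals $\mathrm{tr}(B_jF_{j'})$ with $j=\lceil(n-2)/2\rceil\le t-1$ and $j'=\lfloor(n-2)/2\rfloor$. The factor of $B_jF_{j'}$ on row $t-j$ is $Z^\beta$ or $Z^\beta X^\alpha$. Both are traceless. ∎

### B. Lemma 2 (Local universality)

Let $G_r(y)$ be the closed group generated by global phases and the $V_{p,y'}$ with $|p|\le r$ and $\mathrm{dist}(y,y')\le r$.

**Lemma 2.** *For admissible parameters there is $r$, independent of $\Sigma$, such that $G_r(y)$ contains every unitary on the rods $y$ and $y'$, for each neighbor $y'$ of $y$. For $d=1$ it contains every unitary on the single rod.*

The row-by-row induction follows Ref. [3]. Pauli Lie algebras were used for a related universality question in Ref. [20].

*Proof.* Call a unitary *available* if it lies in $G_r(y)$ for an $r$ independent of $\Sigma$. Products and limits leave $r$ unchanged. Conjugation by $U^{\pm1}$, or use of an operator constructed at a neighboring rod, raises $r$ by at most one. The number of such successive operations below is independent of $\Sigma$, and each construction is carried out at all rods.

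Call a Hermitian $O$ a *generator* if all $e^{i\theta O}$ are available with a common $r$. Generators form a real Lie algebra, invariant under conjugation by available unitaries and by $U^{\pm1}$. We use three rules.

1. If a diagonal unitary $O$ is available, so is $UOU^{-1}=\mathsf HO\mathsf H$. In particular, $Z_v$ gives $X_v$ and $Y_v$.
2. If $Y_v$ is available, so is $U^{-1}Y_vU=-\Lambda^{-1}Y_v\Lambda$, and hence so is
$$
E_v=Y_v\Lambda^{-1}Y_v\Lambda=Z_{v^-}Z_{v^+}\,e^{-2igZ_v}\prod_{w\sim v}e^{-2iKZ_vZ_w}.
$$
3. Suppose the Pauli operators on a set $S$ are available. Then the part of a generator that equals a given Pauli string on $S$ is again a generator. This follows by averaging its Pauli conjugates with signs.

Note also that $U^{-1}Z_vU=X_vE_v$.

*One-qubit gates when $g\notin\mathbb Z\pi/8$.* We first record a fact about the Bloch sphere. Rotations by $\pi$ and by an angle $\vartheta\notin\mathbb Z\pi/2$, about each of the $x$ and $z$ axes, generate a dense subgroup of $SO(3)$. Indeed, the rotations about $z$ generate a group of order at least six. By the classification of closed subgroups of $SO(3)$, a proper closed subgroup containing them preserves the $z$ axis. The rotation by $\vartheta$ about $x$ does not.

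We now descend through the rows. Assume that all one-qubit gates on rows $>\tau$, and all $Z_v$ on row $\tau$, are available. This holds for $\tau=t$. By rules 1 and 2, all Pauli operators and all $E_v$ on row $\tau$ are available.

In case (II), multiply $E_v$ by its conjugate under $\prod_{w\sim v}X_w$. This gives $e^{-4igZ_v}$, and rule 1 gives $e^{-4igX_v}$. Their rotation angle is $8g\notin\mathbb Z\pi/2$, so all gates on $v$ are available.

In case (I), or for $d=1$, remove the available Pauli factors from $E_v$. With rule 1 we obtain

$$
F_v=Z_{v^-}e^{-2igZ_v},\qquad F_v'=X_{v^-}e^{-2igX_v}. \tag{S9}
$$

The angle is now $4g\notin\mathbb Z\pi/2$. Every rotation of $v$ is thus available up to a Pauli factor on $v^-$. Group commutators remove this factor, and $SO(3)$ is its own commutator subgroup. Again all gates on $v$ are available.

In either case $U^{-1}Z_vU$ is now a generator. For $\tau>1$ it has the form $Z_{v^-}\otimes O$, with $O\ne0$ acting on rows $\ge\tau$. Rule 3 extracts a generator $Z_{v^-}\otimes P$, where $P$ is an available Pauli string. Exponentiating with angle $\pi/2$ and removing $P$ gives $Z_{v^-}$. This completes the induction.

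*One-qubit gates when $g$ is an odd multiple of $\pi/8$.* Here we are in case (I) or $d=1$. Assume that the Pauli operators on rows $\ge\tau$ are available, so that Eq. (S9) applies on row $\tau$. The two rotations in it are quarter turns about perpendicular axes, and their product has order three in $SO(3)$. For $\tau>1$ this gives $(F_vF_v')^3\propto Y_{v^-}$. Rule 2 then provides $E_{v^-}^2\propto Z_{v^-}$. By induction all Pauli operators are available. By Eq. (S9), so are all one-qubit Clifford gates.

It follows that $U^{-1}e^{i\pi Z_v/4}U=e^{i\pi\tilde X_v\otimes Q/4}$ is available. Here $\tilde X=(\pm X\pm Y)/\sqrt2$, and $Q$ is a possibly empty $Z$-string on the neighbors of $v$. On the eigenspace $Q=1$ this gate is a non-Clifford rotation. The octahedral group is a maximal proper closed subgroup of $SO(3)$, so this gate and the Clifford gates on $v$ generate an infinite group modulo phases.

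The Lie algebra of its closure contains a nonzero element $O_1\otimes1+O_2\otimes Q$, with $O_1,O_2$ traceless on $v$. Rule 3 isolates a generator $\sigma_v$ or $\sigma_v\otimes Q$, where $\sigma$ is a Pauli matrix. Clifford conjugation and one commutator then give all three Pauli matrices on $v$ as generators.

*Entangling gates.* Call a set $S$ of qubits *good* if some Pauli string with support exactly $S$ is a generator. By one-qubit conjugations, all such strings then are. Taking commutators of strings gives the following rule: if $S$ and $S'$ are good and $T\subset S\cap S'$ has odd size, then $(S\triangle S')\cup T$ is good.

This has two consequences.

- If a good set $S$ has even size, every pair $\{u,v\}\subset S$ is good. First take $S'=S$ and $T=S\setminus\{u\}$. Then take $S'=S\setminus\{u\}$ and $T=\{v\}$.
- If a good set $S$ has odd size and contains a good pair $\{u,v\}$, then $S\setminus\{u\}$ is good and even. Take $S'=\{u,v\}$ and $T=\{v\}$.

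In both cases good pairs connect $S$. Arbitrary two-qubit gates on a connected graph are universal, so every pair in $S$ is good.

Expand the generator $X_vE_v$ in Pauli strings and use rule 3. Since $\sin2K\ne0$ for $d\ge2$, the set $N[v]=\{v,v^-,v^+\}\cup\{w:w\sim v\}$ is good.

If $t\ge2$ and $v$ lies in row $t$, this set has even size $2d$, so all its pairs are good. The set $N[v^-]$ contains the good pair $\{v,v^-\}$, so the same holds for it, and successively for all lower rows.

If $t=1$ and $d\ge2$, we are in case (II), where also $\cos2K\ne0$. Each set $N[v]\setminus\{w\}$ with $w\sim v$ is then good and has even size $2d-2$. Hence all neighboring pairs are good. If $t=d=1$, there is only one qubit.

In all cases, arbitrary gates on neighboring dual qubits are available. They generate every unitary on two adjacent rods, or on the single rod if $d=1$. ∎
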